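\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{defi}[teo]{Definition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{ass}[teo]{Assumption}

\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}
\begin{center}\fbox{\parbox{0.95\textwidth}{\smallskip
{\bf Algorithm \thealgo: #2}\par\smallskip #3}}\end{center}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ef}{\varepsilon_f}
\newcommand{\tf}{\tilde f}

\title{Step search methods for convex optimization\\ with noise and mostly false gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

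\begin{document}
\maketitle

\begin{abstract}
We study smooth strongly convex minimization when function values carry an error of at most $\ef$ and each gradient estimate is accurate with probability $p$ and arbitrary otherwise. The known bounds for linesearch methods in this setting stop at an optimality gap of order $\kappa\ef$ or larger, where $\kappa$ is the condition number. We give a method that, for every $p>0$, reaches any gap $\epsilon\ge128\,\ef/p$. Its expected number of evaluations is independent of the dimension and, up to logarithmic factors, of order $p^{-2}\big(\sqrt\kappa+\kappa\ef/(p\epsilon)\big)$. We also prove that the threshold $\ef/p$ is sharp, up to a factor $\log^2(1/p)$, for dimension-free polynomial bounds. The arithmetic work of the method between evaluations is exponential. For gaps above a multiple of $\kappa\ef$ we give an accelerated variant whose work per evaluation is linear in the dimension.
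\end{abstract}

\section{Introduction}

Our subject is the evaluation complexity of the problem
\begin{equation}\label{problem}
\min_{x\in\RR^n} f(x),
\end{equation}
where $f$ is smooth and strongly convex with condition number $\kappa$. The values of $f$ are known up to an error $\ef$. A gradient estimate meets a prescribed relative accuracy with probability at least $p$, and nothing is assumed about it otherwise. We ask how small an optimality gap $\epsilon$ can be reached, and at what cost.

Bellavia, Fabrizi and Morini \cite{BFM} bounded the expected number of iterations of a linesearch Newton-CG method in this setting, building on \cite{BCS,CS}. Their result requires $p>1/2$. With the worst-case values of its constants, it gives $O(\kappa^3\log(1/\epsilon))$ evaluations for $\epsilon$ above a multiple of $\kappa^3\ef$. For steepest descent directions both powers of $\kappa$ drop to one, in expectation \cite{BCS} and with high probability \cite{JSX}. Scheinberg and Xie \cite{SX} allow $p<1/2$ and bound the time to approximate stationarity; for exact function values this range was covered in \cite{GRVZ}. In the analyses with noise, the decrease obtained in one step has to exceed the noise. Since one step is only guaranteed to remove a fraction of order $1/\kappa$ of the gap, they stop at the level $\kappa\ef$. Accelerated step searches are given in \cite{NST,ZLHG}, under additional bounds on the size or the moments of the errors of all gradient estimates. A recent survey of inexact oracles is \cite{survey}.

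We show that the attainable gap need not depend on $\kappa$. Our results are the following.
\begin{itemize}
\item For every $p\in(0,1]$ and $\epsilon\ge128\,\ef/p$, the gap $\epsilon$ is reached after
$$
O\left(\frac{\log^6(2\kappa/p)}{p^2}\left(\sqrt\kappa+\frac{\kappa\ef}{p\,\epsilon}\right)\log\frac{2(f(x_0)-f^*)}{\epsilon}\right)
$$
evaluations in expectation, with an exponential tail (Theorem \ref{main}). For fixed $p$, the attainable gap is smaller than in \cite{BFM} by a factor of order $\kappa^3$, and smaller than in \cite{BCS,JSX} by a factor of order $\kappa$. The rate is accelerated down to $\epsilon$ of order $\sqrt\kappa\,\ef/p$.
\item For $\epsilon\ge\ef$, every method needs about $p\,2^{\sqrt{\ef/(110p\epsilon)}}$ evaluations on some problem with $\kappa\le3/p^2$ (Theorem \ref{lower}). Hence the threshold $\ef/p$ is sharp up to a factor $\log^2(1/p)$.
\item For $\epsilon\ge2^{15}\kappa\ef$, a simple variant needs $O(p^{-1}\sqrt\kappa\,\log(2\kappa)\log(1/\epsilon))$ evaluations, with $O(n)$ arithmetic operations for each (Theorem \ref{cheap}).
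\end{itemize}

These bounds concern new algorithms. A Newton-CG step may be tried at every iteration, but the analysis does not rely on it. Unlike the method of \cite{BFM}, our algorithms take as input $\epsilon$, bounds on the Hessian eigenvalues and a lower bound on $p$. Theorem \ref{main} counts evaluations only: its algorithm solves auxiliary convex problems with exponentially many variables, and the constants are large.

Section \ref{sec2} states the assumptions. Section \ref{sec3} presents and analyzes the main algorithm, and Section \ref{sec4} the inexpensive variant. Section \ref{sec5} proves the lower bound and compares our setting with related ones.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $B(x,r)$ is the closed ball of center $x$ and radius $r$.

\section{The setting}\label{sec2}

The main algorithm keeps a probability distribution over candidate points, and its progress is measured by the relative entropy $\KL$. We use the convexity and lower semicontinuity of $\KL$, the formula
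$$
\KL\big(\cN(z,\sigma^2I)\,\|\,\cN(x,\sigma^2I)\big)=\frac{\|z-x\|^2}{2\sigma^2}
$$
for Gaussian laws, and the following consequence of the parallelogram identity of Csisz\'ar \cite{Csiszar}.

\begin{lem}\label{entropy}
Let $P,P',P_0$ be probability measures on $\RR^n$ with positive densities, with $\KL(P\|P_0)$ and $\KL(P'\|P_0)$ finite, and let $M=(P+P')/2$. For every Borel set $E$,
$$
\KL(P\|P_0)+\KL(P'\|P_0)\ge2\,\KL(M\|P_0)+\Big(\sqrt{M(E)}-\sqrt{P'(E)}\Big)^2 .
$$
\end{lem}
\begin{proof}
Identify measures with their densities. The left-hand side equals $2\,\KL(M\|P_0)+\KL(P\|M)+\KL(P'\|M)$, and $\KL(P\|M)\ge0$. By Jensen's inequality,
$$
\KL(P'\|M)\ge-2\log\int\sqrt{P'M}\ge2-2\int\sqrt{P'M}\ge\int_E\big(\sqrt M-\sqrt{P'}\big)^2 .
$$
The triangle inequality in $L^2(E)$ concludes the proof.
\end{proof}

\subsection{Assumptions}

\begin{ass}\label{assf} {\rm (objective function)}
The function $f$ is of class $C^2$, and $\lambda_1I\preceq\nabla^2f(x)\preceq\lambda_nI$ for all $x\in\RR^n$, where $0<\lambda_1\le\lambda_n$.
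\end{ass}

We write $\kappa=\lambda_n/\lambda_1$, denote the minimizer by $x^*$, and set $f^*=f(x^*)$. For all $x,y$ we have (see \cite{Nesterov})
\begin{gather}
0\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\tfrac{\lambda_n}{2}\|y-x\|^2,\label{smooth}\\
\tfrac{\lambda_1}{2}\|x-x^*\|^2\le f(x)-f^*.\label{growth}
\end{gather}

\begin{ass}\label{assn} {\rm (function values)}
The available values $\tf$ satisfy $|\tf(x)-f(x)|\le\ef$ for all $x\in\RR^n$, with $\ef\ge0$ known.
\end{ass}

\begin{ass}\label{assg} {\rm (gradient estimates)}
Given a point $y$ and a tolerance $\eta\in(0,1)$, one can draw a random vector $g$. It is called \emph{true} if $\|g-\nabla f(y)\|\le\eta\|g\|$, and \emph{false} otherwise. Conditionally on everything computed before it, each estimate is true with probability at least $p\in(0,1]$.
\end{ass}

An \emph{evaluation} is one value of $\tf$ or one gradient estimate. These are the assumptions on $f$ and on its estimates in \cite[Section 3]{BFM}, where $p=1-\delta_g$ and an iteration costs at most three evaluations. The tolerance requested there is smaller than the steplength, which may fall to order $1/\kappa$. We use a fixed tolerance of order $1/\sqrt\kappa$, up to a logarithm. False estimates and function errors may be chosen by an adversary.

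The most difficult range is $p\le1/2$. For $p>1/2$ one can draw many estimates at the same point and select one close to the majority, a device due to Nemirovski and Yudin \cite{NY} that needs no function values. For $p\le1/2$ this fails, and a gap of order $\ef$ is unavoidable, as shown in Section \ref{sec5}.

\section{Noise on $f$ up to order $p\epsilon$}\label{sec3}

In this section Assumptions \ref{assf}--\ref{assg} hold and
\begin{equation}\label{floor}
\epsilon>0,\qquad\epsilon\ge128\,\ef/p .
\end{equation}
The outer iteration follows the pattern of successful and unsuccessful steps in \cite{BFM,BCS,CS}. The adapted quantity is a target decrease $\Delta_k$, starting from $\Delta_0=\epsilon$.

\algo{outer}{iteration $k$}{
Given $x_k\in\RR^n$ and $\Delta_k\ge\epsilon$.
\begin{description}
\item[Step 1.] Compute $w$ by Algorithm \ref{search} with $(x,\Delta)=(x_k,\Delta_k)$.
\item[Step 2.] (Optional.) Compute one Newton-CG trial point. Replace $w$ by it if it has a smaller value of $\tf$.
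\item[Step 3.] If $\tf(w)\le\tf(x_k)-\Delta_k/4$, the iteration is \emph{successful}: set $x_{k+1}=w$ and $\Delta_{k+1}=2\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\max\{\epsilon,\Delta_k/2\}$.
\end{description}}

The search in Step 1 uses the constants
\begin{gather*}
\ell=\log\frac{1024\kappa}{p},\qquad\alpha=\frac1{20\ell},\qquad\eta=\frac{\alpha}{12\sqrt\kappa},\\
b=\frac p4,\qquad q=\frac{1-4\alpha b}{1-b},\qquad m=\Big\lceil\frac{40\ell}{p}\Big\rceil,
\end{gather*}
and, for given $x$ and $\Delta\ge\epsilon$, the radius, steplength and unit of decrease
$$
R=\sqrt{\frac{2\Delta}{\lambda_1}},\qquad t=\max\Big\{\frac1{\sqrt\kappa},\frac{128\,\ef}{p\Delta}\Big\},\qquad a=\frac{t\Delta}8 .
$$
These definitions and (\ref{floor}) give
\begin{equation}\label{basic}
t\le1,\qquad2\ef\le\frac{pa}8,\qquad2\ef\le\frac\Delta{64},\qquad t^2R^2\lambda_n=16\,t\kappa a .
\end{equation}

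Let $\cB=B(x,R)$, and let $\cZ$ be the finite set of points of the lattice $x+\frac{R}{8\sqrt{\kappa n}}\mathbb Z^n$ that lie in $\cB$. For a probability distribution $\pi$ on $\cZ$ put
$$
\Psi(\pi)=\sum_{i\ge0:\ 2^i<2048\kappa}\sigma_i^2\,\KL\big(\pi*\cN(0,\sigma_i^2I)\,\|\,\cN(x,\sigma_i^2I)\big),
\qquad\sigma_i^2=\frac{2^i\alpha^2R^2}{384\,\ell\,t\kappa}.
$$
There are at most $2\ell$ terms, and by convexity each is at most $R^2/2$. Therefore
\begin{equation}\label{range}
0\le\Psi(\pi)\le\ell R^2,
\end{equation}
whatever the dimension. For each nonempty $F\subseteq\cZ$, fix a minimizer $\pi_F$ of $\Psi$ among the distributions supported on $F$. Computing it requires no evaluation.

The search keeps an incumbent point $w$, a set $F\subseteq\cZ$ of candidates for a much better point, and a distribution $\nu$ on $F$. With $\bar z_\nu$ the mean of $\nu$, the trial point and its \emph{height} are
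$$
y_\nu=w+t(\bar z_\nu-w),\qquad h_\nu=\tf(y_\nu)-\tf(w)+3a .
$$
For an estimate $g$ drawn at $y_\nu$, and a list $G$ of such estimates, define
\begin{gather*}
\psi_g(z)=1+\frac{t\,g^T(z-\bar z_\nu)}{h_\nu},\qquad B_g=\{z\in\cZ:\psi_g(z)\le3\alpha\},\\
V_s(z)=\#\{g\in G:\psi_g(z)\le s\},
\end{gather*}
where repeated entries of $G$ are counted with multiplicity.

An estimate $g$ claims that the better point lies in $B_g$. If $\nu(B_g)<b$, the claim is recorded as a vote, true or not, because such small sets cannot give many votes to most of the mass. If $\nu(B_g)\ge b$, the claim can be tested. Were it true, removing mass $b$ from $B_g$ would raise the height by about $bh_\nu$, which exceeds the noise. If the rise does not occur, $g$ is false. If it does, we continue from the higher point, and this can happen only a limited number of times.

\algo{search}{search from $(x,\Delta)$}{
Set $w=x$ and $F=\cZ$.
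\begin{description}
\item[Step 1.] If $F=\emptyset$ or $\tf(w)\le\tf(x)-\Delta/4$, return $w$. Otherwise start a \emph{round} with $\nu=\pi_F$. If $\tf(y_\nu)\le\tf(w)-a$, set $w=y_\nu$ and repeat Step 1.
\item[Step 2.] Start a \emph{batch} with $y=y_\nu$, $h=h_\nu$ and an empty list $G$. Repeat $m$ times: draw $g$ at $y$ with tolerance $\eta$, and execute the first rule that applies.
\begin{itemize}
\item[2.1] If $\tf(y-g/\lambda_n)\le\tf(w)-a$, set $w=y-g/\lambda_n$ and go to Step 1.
\item[2.2] If $\|g\|^2>4\lambda_nh$, discard $g$.
\item[2.3] If $\nu(B_g)<b$, append $g$ to $G$.
\item[2.4] If $\nu'=\big(\nu-b\,\nu(\cdot\,|B_g)\big)/(1-b)$ satisfies $h_{\nu'}\ge qh-2\ef$, set $\nu=\nu'$ and restart Step 2 (\emph{ascent}).
\item[2.5] Discard $g$.
\end{itemize}
\item[Step 3.] (\emph{Cut}.) Replace $F$ by $\{z\in F:V_\alpha(z)\ge pm/2\}$ and go to Step 1.
\end{description}}

In rule 2.4 we have $\nu(B_g)\ge b$, so $\nu'$ is a probability distribution and $\nu'\le\nu/(1-b)$.

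Several ingredients have earlier sources. Trial points of the form $w+t(z-w)$, combined with a target level and a localization set, are used in accelerated level methods \cite{Lan}. Trading acceleration against noise, as in our choice of $t$, is the idea of intermediate gradient methods \cite{DGN}. The Gaussian-smoothed relative entropy at one scale appears as a regularizer in \cite{LN}, and summing over scales is in the spirit of algorithmic chaining \cite{AA,GG}.

We first show that every round is finite.

\begin{lem}\label{ascents}
In any realization of Algorithm \ref{search}, a round contains at most $10\ell/p$ batches. If a batch is preceded by $j$ ascents in its round and $\theta=q^j$, then
$$
1\le\theta<2048\kappa,\qquad h>(1+\theta)a,\qquad\nu\le2\theta\,\pi_F .
$$
\end{lem}
\begin{proof}
We have $q-1=b(1-4\alpha)/(1-b)\in[p/8,1/3]$, so (\ref{basic}) gives $2\ef\le(q-1)a$. An ascent therefore satisfies $h_{\nu'}-a\ge q(h-a)$. In the first batch $h-a>a$, by Step 1. Hence $h>(1+\theta)a$.

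By (\ref{basic}), every $g$ with $\|g\|^2\le4\lambda_nh$ satisfies
\begin{equation}\label{slope}
\|\nabla\psi_g\|=\frac{t\|g\|}{h}\le\frac8R\sqrt{\frac{t\kappa a}{h}} .
\end{equation}
If $g$ causes an ascent, then $B_g$ is nonempty. Since $\psi_g(\bar z_\nu)=1$ and $\cB$ has diameter $2R$, we get $\frac12\le1-3\alpha\le16\sqrt{\kappa a/h}$. Thus an ascent is possible only from a batch with $q^j<h/a\le1024\kappa$.

It follows that every batch has $q^{j-1}<1024\kappa$, and so $\theta<2048\kappa$. As $\log q\ge p/9$, it also follows that $j+1\le9\ell/p+2\le10\ell/p$. Finally, $\nu\le(1-b)^{-j}\pi_F=\theta(1-\alpha p)^{-j}\pi_F$, and $(1-\alpha p)^j\ge1-10\alpha\ell=\frac12$.
\end{proof}

The next two lemmas identify a candidate that receives the vote of every true estimate in $G$.

\begin{lem}\label{target}
Suppose that $f(x)-f^*\ge\Delta$. There is $u\in\cZ$ with the following property. If $\tf(w)>\tf(x)-\Delta/4$, $z\in\RR^n$, $y=w+t(z-w)$ and $h=\tf(y)-\tf(w)+3a$, then
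$$
t\,\nabla f(y)^T(u-z)\le-h .
$$
\end{lem}
\begin{proof}
Let $\Gamma=f(x)-f^*$ and $u_0=x+\frac{7\Delta}{8\Gamma}(x^*-x)$. Convexity gives $f(u_0)\le f(x)-\frac78\Delta$, and (\ref{growth}) gives $\|u_0-x\|\le\frac78R$. Round each coordinate of $u_0$ to the lattice, downward if the corresponding entry of $\nabla f(u_0)$ is positive and upward otherwise. The resulting point $u$ satisfies $\nabla f(u_0)^T(u-u_0)\le0$ and $\|u-u_0\|\le R/(8\sqrt\kappa)$. Hence $u\in\cZ$, and by (\ref{smooth}) $f(u)\le f(u_0)+\Delta/64\le f(x)-\frac{55}{64}\Delta$.

On the other hand, $f(w)>f(x)-\Delta/4-2\ef\ge f(x)-\frac{17}{64}\Delta$. So $f(u)\le f(w)-\Delta/2$, and by convexity
\begin{align*}
t\,\nabla f(y)^T(u-z)&\le f(w+t(u-w))-f(y)\\
&\le f(w)-4a-f(y)\le-h-a+2\ef\le-h .\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{true}
Algorithm \ref{search} never discards a true estimate. If $f(x)-f^*\ge\Delta$, every true estimate appended to $G$ satisfies $\psi_g(u)\le\alpha$, with $u$ as in Lemma \ref{target}.
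\end{lem}
\begin{proof}
Let $g$ be true and suppose that rule 2.1 does not apply. Since $\eta\le1/4$, we have $\nabla f(y)^Tg\ge\frac34\|g\|^2$, and (\ref{smooth}) yields
\begin{equation}\label{norm}
\frac{\|g\|^2}{4\lambda_n}\le f(y)-f(y-g/\lambda_n)<\tf(y)-\tf(w)+a+2\ef\le h .
\end{equation}
So rule 2.2 does not apply. By (\ref{slope}) and $h>2a$, for all $z,z'\in\cB$,
\begin{equation}\label{error}
t\,|(g-\nabla f(y))^T(z-z')|\le2Rt\eta\|g\|\le12\eta\sqrt\kappa\,h=\alpha h .
\end{equation}
When $f(x)-f^*\ge\Delta$, this and Lemma \ref{target} with $z=\bar z_\nu$ give $\psi_g(u)\le\alpha$.

It remains to show that $g$ passes the test in rule 2.4 if $\nu(B_g)\ge b$. Let $z_B\in\cB$ be the mean of $\nu(\cdot\,|B_g)$. As $\psi_g$ is affine, $t\,g^T(\bar z_\nu-z_B)\ge(1-3\alpha)h$. Moreover $y_{\nu'}-y=\frac{b}{1-b}\,t(\bar z_\nu-z_B)$. Convexity and (\ref{error}) give
$$
f(y_{\nu'})-f(y)\ge\frac{b}{1-b}\,t\,\nabla f(y)^T(\bar z_\nu-z_B)\ge\frac{b(1-4\alpha)}{1-b}\,h=(q-1)h .
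$$
Thus $h_{\nu'}\ge qh-2\ef$.
\end{proof}

\subsection{Complexity analysis}

The quantities to be bounded are the following.

\begin{defi}\label{hit}
$N_\epsilon$ is the first index $k$ with $f(x_k)-f^*\le\epsilon$, and $T_\epsilon$ is the number of evaluations made in iterations $0,\dots,N_\epsilon-1$.
\end{defi}

We assume $f(x_0)-f^*>\epsilon$, since otherwise $T_\epsilon=0$, and we set
$$
Z_\epsilon=\log_2\frac{f(x_0)-f^*}{\epsilon}.
$$

We begin with the number of rounds in a search. After many ascents, a cut may remove only a mass of order $1/\theta$ from $\pi_F$. However, it then does so with a margin proportional to $\sqrt\theta$. The scale of $\Psi$ that matches this margin makes the two effects cancel.

\begin{lem}\label{rounds}
Any realization of Algorithm \ref{search} stops after at most $2\cdot10^7\,\ell^4t\kappa$ rounds.
\end{lem}
\begin{proof}
A round ends with a change of $w$ or with a cut. Each change lowers $\tf(w)$ by at least $a$, so there are at most $\lceil2/t\rceil\le3t\kappa$ changes. At most one cut leaves an empty set. Consider any other cut, from $F$ to $F'\ne\emptyset$, and let $\nu,h,G,\theta$ refer to the batch that produced it.

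Every $g\in G$ has $\nu(B_g)<p/4$, so the mean of $V_{3\alpha}$ under $\nu$ is at most $pm/4$. By Markov's inequality, the set $D=\{z\in F:V_{3\alpha}(z)<pm/2\}$ has $\nu(D)\ge\frac12$. Lemma \ref{ascents} then gives
$$
\pi_F(D)\ge\frac1{4\theta}.
$$

Choose $i$ with $2^i\le\theta<2^{i+1}$. This index occurs in $\Psi$. Let $\xi\sim\cN(0,\sigma_i^2I)$. By (\ref{slope}) and $h>\theta a$, for each $g\in G$ the variance of $\nabla\psi_g^T\xi$ is at most $64t\kappa\sigma_i^2/(\theta R^2)\le\alpha^2/(6\ell)$. Hence the event
$$
\Omega=\{|\nabla\psi_g^T\xi|\le\alpha\ \text{ for all }g\in G\}
$$
fails with probability at most $2me^{-3\ell}\le1/(64\theta)$. For the last inequality, note that $m\theta\le(41\ell/p)\,2048\kappa=82\,\ell e^\ell$ and $e^\ell\ge\max\{1024,100\ell\}$.

Let $E=\{z\in\RR^n:V_{2\alpha}(z)<pm/2\}$. On $\Omega$ we have $V_\alpha(z)\le V_{2\alpha}(z+\xi)\le V_{3\alpha}(z)$ for every $z$. So on $\Omega$ the point $z+\xi$ belongs to $E$ if $z\in D$, and does not belong to $E$ if $z\in F'$. The measures $P=\pi_F*\cN(0,\sigma_i^2I)$, $P'=\pi_{F'}*\cN(0,\sigma_i^2I)$ and $M=(P+P')/2$ therefore satisfy
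$$
P(E)\ge\frac1{8\theta},\qquad M(E)\ge\frac1{16\theta},\qquad P'(E)\le\frac1{64\theta}.
$$
Apply Lemma \ref{entropy} to the $i$-th term of $\Psi$, and convexity to the other terms:
$$
\Psi(\pi_F)+\Psi(\pi_{F'})\ge2\Psi\Big(\frac{\pi_F+\pi_{F'}}2\Big)+\frac{\sigma_i^2}{64\theta}\ge2\Psi(\pi_F)+\frac{\sigma_0^2}{128}.
$$
The second inequality holds because $(\pi_F+\pi_{F'})/2$ is supported on $F$ and $2^i>\theta/2$.

Each such cut thus raises $\Psi(\pi_F)$ by at least $\sigma_0^2/128$, and a change of $w$ alters neither $F$ nor $\Psi$. By (\ref{range}), the number of these cuts is at most $128\,\ell R^2/\sigma_0^2=19\,660\,800\,\ell^4t\kappa$. Adding the other rounds gives the claim.
\end{proof}

Probability enters only through the next lemma.

\begin{lem}\label{success}
Suppose that $f(x)-f^*\ge\Delta$. Conditionally on the past, Algorithm \ref{search} returns a point with $\tf(w)\le\tf(x)-\Delta/4$ with probability at least $3/4$.
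\end{lem}
\begin{proof}
For a given batch, let $S$ be the number of true estimates, where draws that are not made because the batch is interrupted count as true. By Assumption \ref{assg} and successive conditioning, $\E[2^{-S}]\le(1-p/2)^m$, conditionally on the history up to the start of the batch. Under the same conditioning,
$$
\PP(S<pm/2)\le2^{pm/2}e^{-pm/2}\le e^{-pm/8}\le e^{-5\ell}.
$$
By Lemmas \ref{ascents} and \ref{rounds}, the number of batches is at most
$$
2\cdot10^8\,\ell^5\kappa/p\le2\cdot10^5\,\ell^5e^\ell\le\tfrac14e^{5\ell},
$$
where we used $\ell^5\le e^{2\ell}$ and $10^6\le e^{2\ell}$. So with probability at least $3/4$, every batch that reaches Step 3 contains at least $pm/2$ true estimates. By Lemma \ref{true} they all belong to $G$, and $V_\alpha(u)\ge pm/2$. Then $u$ survives every cut and $F$ never becomes empty. Since the search stops, it stops with the required decrease.
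\end{proof}

We now turn to the outer process. The following lemma applies to any search used in Step 1.

\begin{lem}\label{process}
Let $\epsilon\ge16\ef$. Suppose that, whenever $f(x_k)-f^*\ge\Delta_k$, iteration $k$ of Algorithm \ref{outer} is successful with conditional probability at least $3/4$. Then $f(x_k)$ is nonincreasing, $\E[N_\epsilon]\le4+102Z_\epsilon$, and $\PP(N_\epsilon>k)\le e^{-k/32}$ for every integer $k\ge4+204Z_\epsilon$.
\end{lem}
\begin{proof}
Let $\Gamma_k=f(x_k)-f^*$. A successful iteration has $\Gamma_{k+1}\le\Gamma_k-\Delta_k/4+2\ef\le\Gamma_k-\Delta_k/8$, which proves monotonicity. Set $\chi_k=1$ if iteration $k$ is unsuccessful and $\Delta_k\le\Gamma_k$, and $\chi_k=-1$ otherwise. The conditional mean of $\chi_k$ given the past is at most $-1/2$. For $k<N_\epsilon$ define
$$
\Phi_k=\Big|\log_2\frac{2\Delta_k}{\Gamma_k}\Big|+50\log_2\frac{\Gamma_k}{\epsilon}\ge0,
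$$
so that $\Phi_0\le1+51Z_\epsilon$. We claim that $\Phi_{k+1}-\Phi_k\le\chi_k$ when $k+1<N_\epsilon$. Put $s=\log_2(\Gamma_k/\Gamma_{k+1})\ge0$.
\begin{enumerate}
\item[(i)] If the iteration is successful and $\Delta_k\le\Gamma_k/4$, the change is at most $-1-49s\le-1$.
\item[(ii)] If it is successful and $\Delta_k>\Gamma_k/4$, then $s\ge\log_2\frac{32}{31}>\frac2{49}$, and the change is at most $1-49s\le-1$.
\item[(iii)] If it is unsuccessful and $\Delta_k>\Gamma_k$, then $\Delta_k/\epsilon$ is a power of two larger than one. So $\Delta_k$ is halved and the change is $-1$.
\item[(iv)] If it is unsuccessful and $\Delta_k\le\Gamma_k$, the change is at most $1$.
\end{enumerate}

For $k\ge1$ and $\tau=\min\{k,N_\epsilon\}$, the claim gives $\sum_{i<\tau}\chi_i\ge-\Phi_0-1$. The expectation of this sum is at most $-\E[\tau]/2$. Letting $k\to\infty$ we obtain $\E[N_\epsilon]\le2\Phi_0+2$. If $k\ge4\Phi_0$, the event $N_\epsilon>k$ implies $\sum_{i<k}\chi_i\ge-k/4$. By the Azuma--Hoeffding inequality this has probability at most $e^{-k/32}$.
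\end{proof}

The lemmas above combine into our main result.

\begin{teo}\label{main}
Suppose that Assumptions \ref{assf}--\ref{assg} hold with any $p\in(0,1]$. Let $\epsilon>0$ satisfy $128\,\ef/p\le\epsilon<f(x_0)-f^*$. There is an absolute constant $C$ such that, with
$$
W=\frac{C}{p^2}\,\log^6\Big(\frac{1024\kappa}{p}\Big)\Big(\sqrt\kappa+\frac{\kappa\,\ef}{p\,\epsilon}\Big),
$$
Algorithm \ref{outer} satisfies
$$
\E[T_\epsilon]\le W\Big(4+102\log_2\frac{f(x_0)-f^*}{\epsilon}\Big).
$$
Moreover, $\PP(T_\epsilon>kW)\le e^{-k/32}$ for every integer $k\ge4+204Z_\epsilon$, and $f(x_k)-f^*\le\epsilon$ for all $k\ge N_\epsilon$.
\end{teo}
\begin{proof}
Each gradient estimate in Algorithm \ref{search} is followed by at most two function values. By Lemma \ref{ascents}, a round costs at most $1+30m\ell/p=O(\ell^2/p^2)$ evaluations. Since $\Delta_k\ge\epsilon$, we have $t\kappa\le\sqrt\kappa+128\kappa\ef/(p\epsilon)$. Step 2 of Algorithm \ref{outer} adds at most two evaluations. By Lemma \ref{rounds}, every iteration therefore costs at most $W$ evaluations for a suitable $C$, and $T_\epsilon\le WN_\epsilon$. Lemma \ref{success} verifies the hypothesis of Lemma \ref{process}, which gives all the statements.
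\end{proof}

\section{Noise on $f$ up to order $\epsilon/\kappa$}\label{sec4}

When $\epsilon\ge2^{15}\kappa\ef$, finite differences are accurate enough to correct the gradient estimates directly. The distribution $\nu$ can then be replaced by a single point $z$, and (\ref{floor}) is not needed. The correction uses successive projections, as in the relaxation method for linear inequalities \cite{Agmon}. We keep $R$, $\cB$ and $a=t\Delta/8$, and now set
$$
t=\frac1{\sqrt\kappa},\quad\eta=\frac1{48\sqrt\kappa},\quad\zeta=\frac{\Delta}{64R},\quad K=\lceil803\sqrt\kappa\,\rceil,\quad m=\Big\lceil\frac{\log(4K)}{p}\Big\rceil .
$$

\algo{search2}{search from $(x,\Delta)$ for small noise}{
Set $w=z=x$. Perform $K$ rounds of Steps 1--3, then return $w$.
\begin{description}
\item[Step 1.] Set $y=w+t(z-w)$ and $v=0$. Draw $m$ estimates at $y$ with tolerance $\eta$.
\item[Step 2.] For each estimate $g$ in turn, if $g\ne v$, compute
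$$
s=\frac{g-v}{\|g-v\|},\qquad\beta=\frac{\tf(y+\zeta s/\lambda_n)-\tf(y)}{\zeta/\lambda_n},
$$
and replace $v$ by its projection onto the slab $\{v':|s^Tv'-\beta|\le\zeta\}$.
\item[Step 3.] If $\tf$ is at most $\tf(w)-a$ at $y$ or at one of the $m$ points $y-g/\lambda_n$, take such a point as the new $w$. Otherwise replace $z$ by the projection of $z-v/(50\lambda_nt)$ onto $\cB$.
\end{description}}

\begin{teo}\label{cheap}
Suppose that Assumptions \ref{assf}--\ref{assg} hold with any $p\in(0,1]$. Let $\epsilon>0$ satisfy $2^{15}\kappa\ef\le\epsilon<f(x_0)-f^*$. If Algorithm \ref{search2} is used in Step 1 of Algorithm \ref{outer}, the conclusions of Theorem \ref{main} hold with
$$
W=\frac{C\sqrt\kappa\,\log(2\kappa)}{p}.
$$
The search uses $O(n)$ arithmetic operations per evaluation.
\end{teo}
\begin{proof}
A search makes $O(Km)$ evaluations, each with $O(n)$ operations. It remains to verify the hypothesis of Lemma \ref{process}. Let $f(x)-f^*\ge\Delta$. With probability at least $1-Ke^{-pm}\ge3/4$, every round contains a true estimate. Assume that this happens, and suppose for a contradiction that $\tf(w)>\tf(x)-\Delta/4$ at the end, hence throughout. Lemma \ref{target} and (\ref{norm}) remain valid, because of the parameters they use only $t\le1$, $\eta\le1/4$ and $2\ef\le\min\{a,\Delta/64\}$.

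Since $\zeta^2=\lambda_1\Delta/2^{13}\ge4\lambda_n\ef$, inequality (\ref{smooth}) gives
$$
|\beta-s^T\nabla f(y)|\le\frac\zeta2+\frac{2\lambda_n\ef}{\zeta}\le\zeta .
$$
So every slab contains $\nabla f(y)$, and $\|v-\nabla f(y)\|$ never increases during Step 2. In particular $\|v\|\le2\|\nabla f(y)\|$. Just after a true $g$ has been processed, either $v=g$, or $v$ lies both in the slab and on the line $g+\RR s$. In the latter case, $v-\nabla f(y)$ has a component of size at most $2\zeta$ along $s$, and one of size at most $\eta\|g\|$ orthogonal to $s$. Thus $\|v-\nabla f(y)\|\le2\zeta+\eta\|g\|$ at the end of Step 2.

Consider a round in which $w$ does not change, and let $h=\tf(y)-\tf(w)+3a>2a$. By (\ref{norm}) the true estimate has $\|g\|^2\le4\lambda_nh$. Hence $\|v\|\le5\sqrt{\lambda_nh}$ and, as in (\ref{error}), $2Rt\eta\|g\|\le12\eta\sqrt\kappa\,h=h/4$. Also $4Rt\zeta=a/2\le h/4$. Lemma \ref{target} now gives $t\,v^T(u-z)\le-h/2$. As $u\in\cB$, Step 3 lowers $\|z-u\|^2$ by at least
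$$
\frac{h}{50\lambda_nt^2}-\frac{\|v\|^2}{2500\lambda_n^2t^2}\ge\frac{h}{100\lambda_nt^2}\ge\frac{a}{50\lambda_nt^2}=\frac{R^2}{800\sqrt\kappa}.
$$
Initially $\|z-u\|\le R$, so there are at most $800\sqrt\kappa$ such rounds. Fewer than $2/t=2\sqrt\kappa$ rounds change $w$. The total is less than $K$, a contradiction.
\end{proof}

\section{Larger noise on $f$}\label{sec5}

We now show that condition (\ref{floor}) cannot be relaxed by much. Let $\ef>0$.

For fixed $p\le1/2$, the order $\ef$ is optimal regardless of cost. Take $f_\pm(x)=x^2\pm\ef\sin(x/\sqrt{\ef})$ on $\RR$, for which $\kappa=3$. Let $\tf(x)=x^2$, and let the estimate be $f_+'(x)$ or $f_-'(x)$ with equal probabilities. These data satisfy the assumptions for both functions. We have $f_++f_-\ge0$ and $f_\pm^*\le\ef(\frac14-\sin\frac12)<-\ef/5$. Hence the output of any method has a gap larger than $\ef/5$, with probability at least $1/2$, for one of the two functions.

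The factor $1/p$ is needed for polynomial complexity. To prove this, we place the maximum of shifted coordinates of Nemirovski and Yudin \cite{NY} along an unknown path of a binary tree, and smooth it locally, as in \cite{GN}. A method may be randomized, and the points it \emph{generates} are those at which it requests an evaluation or which it outputs.

\begin{teo}\label{lower}
Let $\epsilon\ge\ef>0$ and $p\in(0,1)$ be such that
$$
d=\Big\lfloor\sqrt{\frac{\ef}{110\,p\,\epsilon}}\Big\rfloor\ge1 .
$$
There is a family of problems in dimension $n=2^{d+1}-2$ that satisfy Assumptions \ref{assf}--\ref{assg} with common $\lambda_1$, $\lambda_n$ and $x_0$, with $\kappa\le3/p^2$ and $f(x_0)-f^*\le8\epsilon$, and that has the following property. For every method there is a problem in the family on which, with probability at least $1/2$, none of the first $\lfloor p\,2^d\rfloor$ generated points satisfies $f(x)-f^*\le\epsilon$.
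\end{teo}
\begin{proof}
\emph{The functions.} Put $r=\ef/(55d\epsilon)<1$, so that $2d/r\le1/p$. Index the coordinates by the binary strings of lengths $1,\dots,d$. For $\omega\in\{0,1\}^d$, let $\omega_j$ be its prefix of length $j$, and let $u_\omega$ be the indicator vector of $\{\omega_1,\dots,\omega_d\}$. Let $Q$ be the convex hull of the vectors $u_\omega$. A point of $Q$ has nonnegative coordinates, and those indexed by strings of a given length sum to one. With $A=1+1/r$, define
\begin{gather*}
c(z)=A\,\dist(z,Q)-1,\qquad c_\omega(z)=\max_{1\le j\le d}\{-z_{\omega_j}-7jr\},\\
\varphi_\omega=\max\{c,c_\omega\},\qquad\varphi_\circ=\max\{c,0\}.
\end{gather*}
These functions are convex and $A$-Lipschitz.

For such a function $\varphi$, form the envelope $x\mapsto\min_z\{\varphi(z)+\frac Ar\|z-x\|^2\}$, in which the minimizer lies in $B(x,r/2)$. Convolve the envelope with a fixed smooth probability density supported in $B(0,r/8)$, and call the result $S\varphi$. Then:
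\begin{enumerate}
\item[(a)] $S\varphi$ is smooth and $0\preceq\nabla^2S\varphi\preceq(2A/r)I$;
\item[(b)] $\inf\varphi\le S\varphi(x)\le\varphi(x)+Ar/8\le\varphi(x)+1/4$;
\item[(c)] if $|\varphi-\varphi'|\le\delta$ on $B(x,r)$, then $|S\varphi-S\varphi'|\le\delta$ on $B(x,r/4)$. In particular, for $\delta=0$ the gradients agree at $x$.
\end{enumerate}
Set
$$
f_\omega(x)=5\epsilon\Big(S\varphi_\omega(x)+\frac{\|x\|^2}{4d}\Big),
$$
and define $f_\circ\ge0$ in the same way from $\varphi_\circ$. By (a), Assumption \ref{assf} holds with $\kappa=1+4dA/r\le1+8d/r^2\le3/p^2$. Since $\varphi_\omega\ge-1$, $\varphi_\omega(u_\omega)=-1$ and $\|u_\omega\|^2=d$, property (b) gives $-5\epsilon\le f_\omega^*\le-5\epsilon/2$. It also gives $f_\omega\le5\epsilon/2$ on $Q$, so any $x_0\in Q$ has gap at most $8\epsilon$.

\emph{The information at a point $x$.} Suppose first that $\dist(x,Q)\ge2r$. On $B(x,r)$ we have $c\ge\dist(\cdot,Q)\ge\max\{0,c_\omega\}$. So all the $f_\omega$ have the same value and gradient as $f_\circ$ at $x$.

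Suppose now that $\dist(x,Q)<2r$, and let $\bar x$ be the projection of $x$ onto $Q$. Call a string $v$ \emph{heavy} if $\bar x_v>r$. There are fewer than $1/r$ heavy strings of each length. Say that $x$ \emph{exposes} $\omega$ if $\omega_1,\dots,\omega_d$ are all heavy; points at distance at least $2r$ from $Q$ expose nothing. A point exposes fewer than $1/r$ strings.

If $\omega$ is not exposed, let $\omega_j$ be its first prefix that is not heavy. For $z\in B(x,r)$ we have $\|z-\bar x\|\le3r$. The $j$-th term of $c_\omega(z)$ is then at least $-4r-7jr$, while every later term is at most $3r-7(j+1)r=-4r-7jr$. So on $B(x,r)$ the function $c_\omega$ is determined by $\omega_j$, and $-11dr\le c_\omega\le0$. By (c),
\begin{equation}\label{hidden}
|f_\omega(x)-f_\circ(x)|\le55\,\epsilon\,dr=\ef\qquad\text{whenever $x$ does not expose $\omega$.}
\end{equation}
If $\omega$ is exposed, $c_\omega$ is determined by $\omega_d$. In both cases, $\nabla f_\omega(x)$ is determined by a string that has length one or extends a heavy string by one digit. There are at most $2+2(d-1)/r\le1/p$ such strings. Hence, for every $x\in\RR^n$, the set $\mathcal G(x)=\{\nabla f_\omega(x):\omega\in\{0,1\}^d\}$ has at most $1/p$ elements.

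\emph{The estimates.} In problem $\omega$, the gradient estimate at $x$ is a fresh uniform draw from $\mathcal G(x)$. It is exact with probability at least $p$, and its law does not depend on $\omega$. Let $\tf(x)=f_\omega(x)$ if $x$ exposes $\omega$, and $\tf(x)=f_\circ(x)$ otherwise. Assumption \ref{assn} holds by (\ref{hidden}).

Run the method with these gradient estimates and with the values $f_\circ$. Its first $\lfloor p2^d\rfloor$ points expose at most $p2^d/r\le2^{d-1}$ strings in total. By averaging, some $\omega$ is exposed by none of them with probability at least $1/2$. On that event, the run on problem $\omega$ with the same random choices generates the same points. By (\ref{hidden}), each of them has $f_\omega(x)\ge-\ef\ge-\epsilon$, and hence a gap of at least $3\epsilon/2$.
\end{proof}

If $p\to0$ and $\ef\le\epsilon=o\big(\ef/(p\log^2(1/p))\big)$, then $p\,2^d$ exceeds every polynomial in $\kappa$ and $1/p$. Theorems \ref{main} and \ref{lower} thus locate the limit of dimension-free polynomial complexity at $\epsilon\approx\ef/p$, up to the factor $\log^2(1/p)$, when condition numbers of order $p^{-2}$ are allowed. Hessian estimates subject only to $\lambda_1I\preceq H_k\preceq\lambda_nI$, as in the global analysis of \cite{BFM}, do not affect the lower bound, since one may supply $H_k=\lambda_1I$. The dependence $\sqrt\kappa$ in Theorems \ref{main} and \ref{cheap} is necessary even with exact information \cite{NY}. We do not know whether the factor $p^{-2}$ or the term $\kappa\ef/(p\epsilon)$ is necessary, or whether the gap $O(\ef/p)$ can be reached with polynomial arithmetic work.

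Other models of unreliable information lead to different limits. From noisy function values alone, the method of \cite{BLNR} reaches a gap of order $n\ef$ at a cost polynomial in $n$. Theorem \ref{main} shows that gradients which are true with probability $p$ replace the factor $n$ by $1/p$. A majority of corrupted data is also allowed in \cite{CSV}, where the data are fixed convex functions, and in \cite{DKPT}, where the gradient noise is oblivious. Those methods return a list of candidates. Here the false gradients may depend on the point and on the whole history, and the noisy values of $f$ lead to a single answer.

\end{document}
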